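# Optimal Curriculum Learning, with Two Difficulty Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curriculum learning chooses training examples by their difficulty. Weinshall and Amir distinguished the global difficulty of an example, measured at the optimal hypothesis, from its local difficulty, measured at the current one. We ask how much a teacher loses by looking at nothing else. Our benchmark is the best teacher and learner of any kind that use the same amount of selection. For Gaussian linear regression we determine the optimal trade-off between selection and risk, with its leading constant. Plain SGD with the two scores attains it, while either score alone needs more selection by an unbounded factor. For the hinge loss on a Gaussian mixture, choosing the candidate with the largest gap between the scores attains the optimal error exponent. For general convex losses we find the asymptotically optimal curriculum at bounded cost, and show that it is essentially unique. It compares two loss values, and these are the two difficulty scores when the gradient covariance is proportional to the Hessian.

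## 1. Introduction

A learner trained by Stochastic Gradient Descent (SGD) normally receives independent draws from the data. Several heuristics depart from this. Curriculum learning favors easy examples (Bengio et al., 2009). Self-paced learning favors those that the learner already fits (Kumar et al., 2010), and hard example mining those that it does not (Shrivastava et al., 2016).

Weinshall and Amir (2018) organized these heuristics around two scores. The *global* difficulty $\Psi$ of an example is determined by the loss of the optimal hypothesis, and the *local* difficulty $\Upsilon$ by the loss of the current one. From the analysis of a single SGD step, for linear regression and for the hinge loss, they concluded that a teacher should prefer low $\Psi$ and high $\Upsilon$.

Two numbers are a severe summary of a high-dimensional example. A teacher who knows the optimal hypothesis could inspect every coordinate, plan the whole run ahead, or agree with the learner on a code. How much better could such a teacher do? Without a limit on selection the question is empty, since the answer could be written into one example. We therefore compare teachers that select equally much, measured by divergence from independent sampling or by the number of available candidates. In the settings below, the answer is that to leading order nothing is gained.

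In linear regression with $n$ examples in dimension $d$, the best risk without a teacher is about $d/n$. The table gives the least Kullback–Leibler divergence that reduces it to $sd/n$, for fixed $s<1$, as $d$ and $n/d$ grow.

| The teacher looks at | Learner | Least divergence |
|---|---|---|
| everything | arbitrary | $\frac d2\,(s-1-\log s)$ |
| $\Psi$ and $\Upsilon$ | SGD | $\frac d2\,(s-1-\log s)$ |
| $\Psi$ only | SGD | $\frac d2\,\log\frac1s\,\log\frac nd$ |
| $\Upsilon$ only | SGD | $\frac n2\,(\frac1s-1+\log s)$ |

The first two rows continue to agree for $s$ as small as $e^{-o(n)}$.

For the hinge loss we let the teacher keep one example in $K$. Keeping the one with the largest $\Upsilon-\Psi$ brings projected SGD within distance $K^{-(1-o(1))n/d}$ of the optimum, and no selection rule and learner have a better exponent. Finally, for general convex losses in fixed dimension, we derive the optimal way to combine the scores and the optimal pace.

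**Related Work.** The score $\Upsilon-\Psi$ is not ours. With a holdout model in place of the optimal hypothesis, it is the reducible holdout loss of Mindermann et al. (2022). It is also known that an informed teacher can beat independent sampling. Liu et al. (2017) obtain exponential convergence with an omniscient teacher and a rich pool. Ma et al. (2018) view subset selection as a coding problem, and prove sharp rates for two one-dimensional learners. Sorscher et al. (2022) find exponential scaling for margin-based pruning by a replica calculation, and Kolossov et al. (2024) analyze selection by a surrogate model. Our results differ in that they give matching leading constants against all teachers and all learners.

Xu and Tewari (2022) derive minimax rates for allocating samples among regression tasks. They remark that the one-step gains of Weinshall and Amir do not by themselves imply long-run optimality. Relative entropy has been used to price the sampling rule of SGD by London (2017), in generalization bounds, and by Gess and Heydecker (2026), for inducing loss spikes.

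Our constructions borrow three ideas. In Section 3 the teacher transmits the learner's current error, as in the feedback code of Schalkwijk and Kailath (1966). Section 4 parallels the progress rate of evolution strategies (Beyer, 2001) and the counting bounds for them (Teytaud and Gelly, 2006). The pace in Section 5 comes from the minimum-entropy drift of Föllmer (1985).

Section 2 fixes notation. Sections 3, 4 and 5 treat linear regression, the hinge loss and general convex losses, in that order.

## 2. Notations and Definitions

Examples $X=(x,y)$ have distribution $\mathcal D$, the loss is $L(X,w)$, and $\bar w$ minimizes the expected loss. After $t$ examples the learner holds the hypothesis $w_t$, and $\lambda_t=\|w_t-\bar w\|$. The two scores are
$$\Psi(X)=L(X,\bar w),\qquad \Upsilon(X)=L(X,w_t).$$
In Section 3 we take their square roots, as Weinshall and Amir do.

A *learner* is any measurable map from $n$ examples to a hypothesis $\hat w$. It never sees the scores. SGD is such a map, since its step sizes are always fixed in advance.

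A *teacher* knows $\mathcal D$, and hence $\bar w$, and chooses any law $Q$ for the $n$ examples. Its *cost* is
$$B=\mathrm{KL}(Q\,\|\,\mathcal D^n).$$
For instance, choosing among $N$ sequences that each have law $\mathcal D^n$ gives $Q\le N\mathcal D^n$, and so costs at most $\log N$.

A *curriculum* draws $X_{t+1}$ with a density $q_t$ relative to $\mathcal D$, chosen in view of the past. By the chain rule, its cost is $\sum_t\mathbb E\log q_t(X_{t+1})$. It is a *two-score* curriculum if $q_t(X)$ depends on $X$ only through $(\Psi,\Upsilon)$. It is *global*, or *local*, if it depends on $X$ only through $\Psi$, or only through $\Upsilon$.

Let $\phi(s)=s-1-\log s$. We use two standard facts. The first is the Gibbs variational principle: for $f\ge0$ and $dP_f\propto e^{-f}dP$,
$$\mathrm{KL}(Q\|P)+\mathbb E_Qf=-\log\mathbb E_Pe^{-f}+\mathrm{KL}(Q\|P_f).\tag{1}$$
The second is that if $\xi$ is standard normal under $P$, then
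$$\mathrm{KL}(Q\|P)\ge\tfrac12\phi(\mathbb E_Q\xi^2).\tag{2}$$

## 3. Linear Regression

Let $x\sim N(0,I_d)$ and $y=x\cdot\bar w+\epsilon$, with independent noise $\epsilon\sim N(0,1)$. We draw $\bar w\sim N(0,I_d/d)$, and average over it both the cost and the risk $R=\mathbb E\|\hat w-\bar w\|^2$. With $r=y-x\cdot w_t$, the scores are $\Psi=|\epsilon|$ and $\Upsilon=|r|$, and SGD is
$$w_{t+1}=w_t+\eta_t\,r\,x,\qquad w_0=0 .$$

For $0<s\le1$, let $B^*(s)$ be the infimum of the cost over all teachers and learners with $R\le sd/n$. Let $B_2(s)$, $B_\Psi(s)$ and $B_\Upsilon(s)$ be the same infimum for SGD with a two-score, global and local curriculum respectively.

### 3.1 Every teacher pays a minimal cost

This sub-section bounds $B^*$ from below. By (1), it is enough to study independent sampling.

**Lemma 3.1.** Let $N=n+d+1$ and $\mu\ge0$. Under independent sampling, every learner satisfies
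$$\mathbb E\,e^{-\mu\|\hat w-\bar w\|^2/2}\le(1+\mu/N)^{-d/2}.$$

*Proof.* The posterior of $\bar w$ is Gaussian with precision $\Pi=dI+\sum_ix_ix_i^\top$. The conditional expectation is largest when $\hat w$ is the posterior mean, where it equals $\det(I+\mu\Pi^{-1})^{-1/2}$.

The function $p\mapsto-\log(1+\mu/p)$ is concave, and its slope $b$ at $N$ lies in $[0,1/N]$. Applying the tangent bound to each eigenvalue of $\Pi$ gives
$$\det(I+\mu\Pi^{-1})^{-1/2}\le(1+\mu/N)^{-d/2}\,e^{b(\operatorname{tr}\Pi-dN)/2}.$$
Here $\operatorname{tr}\Pi-dN$ has the law of $\chi^2_{nd}-(n+1)d$. The last factor therefore has mean $\exp\big(\frac d2[-n\log(1-b)-(n+1)b]\big)$. This is at most 1, because $-\log(1-b)\le b/(1-b)\le b(n+1)/n$. ∎

**Theorem 3.1.** For all $n$, $d$ and $0<s\le1$,
$$B^*(s)\ge\frac d2\Big(\phi(s)-\frac{d+1}n\Big).$$

*Proof.* Apply (1) to the joint law of $\bar w$ and the examples. By Lemma 3.1,
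$$B+\tfrac\mu2R\ge\tfrac d2\log(1+\mu/N).$$
Take $\mu=n(1/s-1)$. Then $\mu R\le d(1-s)$ and $1+\mu/N\ge n/(Ns)$, so $B\ge\frac d2(\phi(s)-\log\frac Nn)$. ∎

### 3.2 The *two scores* attain the minimal cost

We next match this bound with SGD. The key is a family of weights under which the mean squared error obeys an exact linear recursion, for steps of any size. For $c>0$ and $\gamma\ge1$, define
$$q_{c,\gamma}=\frac1{\sqrt c}\exp\Big(\frac{\gamma-1}{2(c+\gamma\lambda_t^2)}\,\Upsilon^2-\frac{\gamma-c}{2c}\,\Psi^2\Big).\tag{3}$$
Since $\lambda_t^2=\mathbb E_{\mathcal D}[\Upsilon^2-\Psi^2]$, the coefficients can also be computed from the scores. The weight is global when $\gamma=1$, and local when $c=\gamma$.

**Lemma 3.2.** The weight (3) is a probability density relative to $\mathcal D$. Given the past, and with $\lambda=\lambda_t$, one draw from it costs
$$\frac12\Big(\phi(c)+\frac{(\gamma-c)(\gamma-1)\lambda^2}{c+\gamma\lambda^2}\Big).\tag{4}$$
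Let $J_t=d/\mathbb E\lambda_t^2$, so that $J_0=d$. If $c$ and $\gamma$ are deterministic and $\eta_t=\gamma/(cJ_t+(d-1)\gamma+3\gamma^2)$, then
$$J_{t+1}=J_t+\frac{\gamma^2}{c+((d-1)\gamma+2\gamma^2)/J_t}.\tag{5}$$

*Proof.* Almost surely $\lambda>0$. Put $V=c+\gamma\lambda^2$ and
$$\Sigma_0=\begin{pmatrix}1&1\\1&1+\lambda^2\end{pmatrix},\qquad\Sigma=\begin{pmatrix}c(c+\lambda^2)/V&c\\c&V\end{pmatrix}.$$
Under $\mathcal D$, the pair $(\epsilon,r)$ is $N(0,\Sigma_0)$. The two determinants are $\lambda^2$ and $c\lambda^2$, and
$$\Sigma^{-1}-\Sigma_0^{-1}=\operatorname{diag}\big((\gamma-c)/c,\ -(\gamma-1)/V\big).$$
Hence (3) is the density of $N(0,\Sigma)$ relative to $N(0,\Sigma_0)$. The mean of its logarithm under $N(0,\Sigma)$ is (4).

Let $u=x\cdot(w_t-\bar w)=\epsilon-r$. Under the new law,
$$\mathbb E[ru]=-\gamma\lambda^2,\qquad\mathbb E[r^2u^2]=\det\Sigma+3(\mathbb E[ru])^2=c\lambda^2+3\gamma^2\lambda^4 .$$
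The part of $x$ orthogonal to $w_t-\bar w$ remains standard normal and independent of $(\epsilon,r)$. So $\mathbb E[r^2\|x\|^2]=\mathbb E[r^2u^2]/\lambda^2+(d-1)V$, and
$$\mathbb E[\lambda_{t+1}^2\mid\text{past}]=\lambda^2\big(1-2\eta\gamma+\eta^2((d-1)\gamma+3\gamma^2)\big)+\eta^2cd .$$
This is affine in $\lambda^2$. Taking expectations and substituting $\eta_t$ gives (5). ∎

With $c=1$, an example thus counts as about $\gamma^2$ ordinary ones, at a cost proportional to the current squared error. It remains to choose the pace at which $\gamma$ grows.

**Theorem 3.2.** Let
$$\ell=\log\frac4s,\qquad\delta=\sqrt{\frac\ell n},\qquad\omega=\frac dn\log\Big(1+\frac nd\Big),\qquad\theta=12(\delta+\omega).$$
If $\theta\le1$, then
$$B_2(s)\le\frac d2\big(\phi(s)+2\theta\ell\big).$$

*Proof.* The assumption implies $n\ge2d$, so $\log(1+n/d)\ge1$. It also implies $1/n\le\delta/12$. Set
$$J_*=\frac ns,\qquad\nu=\frac{1-s+\theta}n\le\frac2n,\qquad\beta(J)=\min\big(\nu J,\sqrt{\delta J}\big),$$
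and note that $1+\nu J_*=(1+\theta)/s$.

While $J_t<J_*$, use (3) with $c=1$ and $\gamma=1+\beta(J_t)$. Afterwards use $c=\gamma=1$, which costs nothing and still increases $J_t$. In the first phase $J_{t+1}=J_t+f(J_t)$, and by (4) the expected cost of a step is at most $\frac d2k(J_t)$, where
$$\frac1{f(J)}=\frac1{\gamma^2}+\frac{d-1}{\gamma J}+\frac2J,\qquad k(J)=\frac{\beta^2}J\le\delta .$$
Both $f$ and $k$ are nondecreasing, and $1/3\le f\le4/s^2$ on $[d,J_*]$.

Let $T$ be the last index at which this recursion has $J_T<J_*$. For $t<T$,
$$\int_{J_t}^{J_{t+1}}\frac{dJ}{f}\ge\frac{f(J_t)}{f(J_{t+1})}\ge1-\log\frac{f(J_{t+1})}{f(J_t)} .$$
The logarithms sum to at most $\log(12/s^2)\le2\ell$. Adding the term $t=T$, we obtain
$$T+1\le\int_d^{J_*}\frac{dJ}f+3\ell,\qquad\sum_{t\le T}k(J_t)\le\int_d^{J_*}\frac kf\,dJ+3\ell\delta.\tag{6}$$

*The target is reached in time.* The second branch of $\beta$ is active only when $J\ge\delta/\nu^2\ge n/4$. Treating the two branches separately,
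$$\int_d^{J_*}\frac{dJ}{\gamma^2}\le\frac{J_*}{1+\nu J_*}+\frac\ell\delta=\frac n{1+\theta}+n\delta,$$
$$\int_d^{J_*}\frac{dJ}{\gamma J}\le\log\frac{\nu+1/d}{\nu+1/J_*}+\frac{2\nu}\delta\le\log\Big(1+\frac nd\Big)+4 .$$
Also $\log(J_*/d)\le\log(1+n/d)+\ell$. Since $\ell=n\delta^2\le n\delta$, (6) gives
$$T+1\le n(1-\theta/2)+6n\delta+5n\omega\le n .$$
Therefore $J_n\ge n/s$, which means that $R\le sd/n$.

*The cost is as claimed.* Both $\beta/\gamma$ and $\beta^2/\gamma$ increase with $\beta$, and $\beta\le\nu J$. The three parts of $\int k/f$ therefore satisfy
$$\int_d^{J_*}\frac{\beta^2\,dJ}{\gamma^2J}\le\int_0^{J_*}\frac{\nu^2J\,dJ}{(1+\nu J)^2}=\phi\Big(\frac s{1+\theta}\Big)\le\phi(s)+\theta,$$
$$(d-1)\int_d^{J_*}\frac{\beta^2\,dJ}{\gamma J^2}\le d\nu\log(1+\nu J_*)\le2\omega\ell,$$
$$2\int_d^{J_*}\frac{\beta^2\,dJ}{J^2}\le2\nu^2n+2\delta\log\frac1s\le2\delta\ell .$$
In the last line we split the integral at $J=n$. By (6),
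$$\sum_{t\le T}k(J_t)\le\phi(s)+\theta+(5\delta+2\omega)\ell\le\phi(s)+2\theta\ell.\qquad∎$$

**Corollary 3.1.** If $d/n\to0$, $\log(1/s)/n\to0$ and $\limsup s<1$, then
$$B_2(s)\sim B^*(s)\sim\tfrac d2\phi(s).$$

### 3.3 *Global difficulty* alone costs a logarithmic factor more

A global curriculum can only change the size of the noise. We show that this is a more expensive way to the same risk, even for adaptive curricula.

**Lemma 3.3.** Let $h(p)=(\log p-1)/p$, $\alpha\ge50$ and $\delta=2\sqrt{h(\alpha)}$. For all $p\ge\alpha$ and $m>0$,
$$\frac{h(p)}{m+1/p}\le\phi(m)+(1+2\delta)h(\alpha).$$

*Proof.* The function $h$ decreases on $[\alpha,\infty)$, and $\delta\le1/2$. If $m\ge1-\delta$, the left side is at most $(1+2\delta)h(\alpha)$. If $m\le1/p$, it is at most $\log p-1\le\phi(m)$.

In the remaining range it suffices to show that $m\phi(m)\ge h(p)$. On $(0,1)$ the function $m\phi(m)$ first increases and then decreases, so we check the endpoints. At $1/p$ it is at least $h(p)$. At $1-\delta$ it is at least $\delta^2/4=h(\alpha)$. ∎

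**Theorem 3.3.** If $\alpha=n/d\ge50$, then
$$B_\Psi(s)\ge\frac d2\Big(\log\frac1s\,\log\frac\alpha{e\sqrt s}-\frac{5\log^{3/2}\alpha}{\sqrt\alpha}\Big).$$
For fixed $s<1$, as $d\to\infty$ and $\alpha\to\infty$, we have $B_\Psi(s)\sim\frac d2\log\frac1s\log\alpha$.

*Proof.* Take a global curriculum of finite cost, and let $m_t=\mathbb E\epsilon_{t+1}^2$. By (2) and Jensen's inequality, $2B\ge\sum_t\phi(m_t)$. Given the past, $x$ is still standard normal and independent of $\epsilon$. Hence
$$\mathbb E\lambda_{t+1}^2=(1-2\eta_t+(d+2)\eta_t^2)\,\mathbb E\lambda_t^2+\eta_t^2dm_t .$$
Minimizing over $\eta_t$ shows that $p_t=1/\mathbb E\lambda_t^2$ satisfies
$$p_{t+1}\le p_t+\frac1{d(m_t+1/p_t)} .$$

Define $G(0)=0$ and $G'(p)=h(\max(p,\alpha))$. This function is increasing and concave, so Lemma 3.3 at $\max(p_t,\alpha)$ gives
$$d\,[G(p_{t+1})-G(p_t)]\le\phi(m_t)+(1+2\delta)h(\alpha).$$
Summing, with $p_0=1$ and $p_n\ge\alpha/s$, yields
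$$\frac{2B}d\ge\int_\alpha^{\alpha/s}h(p)\,dp-h(\alpha)-4\alpha h(\alpha)^{3/2}.$$
The integral equals $\log\frac1s\log\frac{\alpha}{e\sqrt s}$, which proves the lower bound.

For the upper bound, first consider a constant $c=\gamma=M\ge1$. The increments in (5) are at least $1/3$, and they tend to $M$ as $J_t/d\to\infty$. Thus
$$J_t\sim Mt\quad\text{when }t/d\to\infty.\tag{7}$$
Fix $\varepsilon>0$, and sample independently until $\lceil(1+2\varepsilon)d\log(1/s)\rceil$ steps remain. At that time $J_t\sim n$. Then use $\gamma=1$ and $c=\varepsilon d/J_t$. Each remaining step multiplies $J_t$ by $1+1/((1+\varepsilon)d+1)$, so eventually $J_n\ge n/s$. Each of these steps costs $\frac12\log\alpha+O(1)$. Now let $\varepsilon\to0$. ∎

### 3.4 *Local difficulty* alone has a cost linear in $n$

Local curricula include hard example mining and self-paced selection. For them, any fixed gain requires a constant cost per example.

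**Lemma 3.4.** Let $d\ge6$ and $0\le\sigma^2\le1$. If $Y$ is Gaussian with mean $(a,0,\dots,0)$ and covariance $\operatorname{diag}(\sigma^2,1,\dots,1)$, then $\mathbb E\|Y\|^{-2}\le1/(a^2+d-5)$.

*Proof.* The Gaussian Laplace transform gives $\mathbb Ee^{-t\|Y\|^2}\le(1+2t)^{-(d-1)/2}e^{-a^2t/(1+2t)}$. Integrate over $t>0$ and substitute $p=t/(1+2t)$. The result is
$$\int_0^{1/2}(1-2p)^{(d-5)/2}e^{-a^2p}\,dp\le\int_0^\infty e^{-(a^2+d-5)p}\,dp.\qquad∎$$

**Theorem 3.4.** If $d\ge6$ and $M_*=(1-5/d)/s-d/n\ge1$, then
$$B_\Upsilon(s)\ge\tfrac n2\phi(M_*).$$
For fixed $s<1$, as $d\to\infty$ and $n/d\to\infty$, we have $B_\Upsilon(s)\sim\frac n2\phi(1/s)$.

*Proof.* Write $e=w_t-\bar w$, $b=r/(1+\lambda_t^2)$ and $\tau=\eta_tr$. A local curriculum preserves the conditional law
$$x\mid r\ \sim\ N\big(-be,\ I-ee^\top/(1+\lambda_t^2)\big).$$
The next error is $e+\tau x$. By Lemma 3.4 and the Cauchy–Schwarz inequality,
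$$\mathbb E[\lambda_{t+1}^{-2}\mid r,\text{past}]\le\frac1{(1-\tau b)^2\lambda_t^2+(d-5)\tau^2}\le\frac1{\lambda_t^2}+\frac{b^2}{d-5}.$$

Let $\bar M$ be the average of $\mathbb E[r^2/(1+\lambda_t^2)]$ over the $n$ steps. Since $\mathbb E\lambda_0^{-2}=d/(d-2)$, Jensen's inequality gives
$$\frac n{sd}\le\mathbb E\lambda_n^{-2}\le\frac d{d-2}+\frac{n\bar M}{d-5}.$$
Hence $\bar M\ge M_*$. The variable $r/\sqrt{1+\lambda_t^2}$ is standard normal under $\mathcal D$, so (2) and convexity give $B\ge\frac n2\phi(\bar M)\ge\frac n2\phi(M_*)$.

For the upper bound, take $c=\gamma=(1+\varepsilon)/s$ and apply (4) and (7). ∎

## 4. Classification with the Hinge Loss

Here we limit the teacher directly by the number of candidates. Let $y$ be a uniform sign and $x\sim N(ay\bar w,I_d)$, where $a>0$ is fixed and $\|\bar w\|=1$. Then $z=yx$ has law $N(a\bar w,I_d)$. The loss is $L(X,w)=\max(1-z\cdot w,0)$, and $\bar w$ minimizes its mean over the unit sphere.

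We use the projected SGD analyzed by Weinshall and Amir. It leaves $w_t$ unchanged when $\Upsilon=0$, and otherwise sets
$$w_{t+1}=\frac{w_t+\eta_tz}{\|w_t+\eta_tz\|}.$$

A *selector* sees $\bar w$ and $nK$ independent examples. It passes $n$ of them to the learner, in their original order. Limits in this section are taken as $d\to\infty$ with
$$d\log n=o(n),\qquad\log(nK)=o(d),\qquad\log\log n=o(\log K).\tag{8}$$
For example, $n=d^2$ and $K=d$ qualify.

### 4.1 No selector beats the exponent $n/d$

The lower bound counts the selector's options.

**Theorem 4.1.** Let $\bar w$ be uniform on the sphere. For every $\varepsilon>0$, every selector and every learner,
$$\Pr\big(\|\hat w-\bar w\|\le K^{-(1+\varepsilon)n/d}\big)\to0 .$$

*Proof.* Call this event $E$, and its radius $\rho$. There are at most $(eK)^n$ subsets to choose from. So $\Pr(E)\le(eK)^nP(E)$, where $P$ denotes independent sampling.

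Let $P_0$ be the same model with $a=0$, in which $\hat w$ is independent of $\bar w$. A ball of radius $\rho$ covers at most a fraction $\rho^{d-1}$ of the unit sphere, by monotonicity of surface area for convex bodies. Hence $P_0(E)\le\rho^{d-1}$.

The $p$-th moment of $dP/dP_0$ under $P_0$ is $e^{np(p-1)a^2/2}$. Hölder's inequality gives
$$\Pr(E)\le(eK)^n\,e^{npa^2/2}\,\rho^{(d-1)(1-1/p)}.$$
With $p=\sqrt{\log K}$, the right side is $K^{-(\varepsilon-o(1))n}$. ∎

### 4.2 The *two scores* attain this exponent

Split the examples into $n$ consecutive groups of size $K$, and let $m=\lceil\sqrt{nd\log n}\,\rceil=o(n)$. From each of the first $m$ groups pass the first example, and let $w_m$ be the normalized sum of their vectors $z$. From each later group pass the example with the largest $\Upsilon-\Psi$ to projected SGD.

Fix $0<\varepsilon<1/6$, and define the deterministic quantities
$$b=\sqrt{2(1-\varepsilon)\log K},\qquad\kappa=\frac{b^2}d,\qquad\eta_t=\frac{b\rho_t}d,$$
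$$\rho_m=\frac4a\sqrt{\frac dm},\qquad\rho_{t+1}^2=\big(1-(1-4\varepsilon)\kappa\big)\rho_t^2 .$$

**Lemma 4.1.** Let $t\ge m$. Given any past with $\lambda_t\le\rho_t$, we have $\lambda_{t+1}\le\rho_{t+1}$ with probability $1-o(1/n)$, uniformly in $t$ and in the past.

*Proof.* Choose coordinates in which $\bar w=(1,0,\dots,0)$ and $w_t=(\cos\vartheta,\sin\vartheta,0,\dots,0)$, with $\sin\vartheta\ge0$. Let $\zeta=a+2\sqrt{\log(nK)}$. By (8), $\rho_m\to0$, $\kappa\to0$ and $\zeta\rho_m=o(b)$.

For large $K$, a candidate satisfies $0\le z_1\le1$ and $z_2\le-b$ with probability at least $K^{-1+\varepsilon/2}$. So the group contains such a candidate, except with probability $\exp(-K^{\varepsilon/2})=o(1/n)$. By Gaussian tail bounds and (8), all $K$ candidates satisfy $|z\cdot w_t|\le\zeta$ and $\|z\|^2\le(1+\varepsilon)d$, except with probability $o(1/n)$. Assume that both events hold.

The candidate just found has
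$$\Upsilon-\Psi\ge z_1(1-\cos\vartheta)-z_2\sin\vartheta\ge b\sin\vartheta .$$
The chosen example $z$ has at least this gap. If $\lambda_t>0$, it therefore has $\Upsilon>0$, and $z\cdot(\bar w-w_t)\ge\Upsilon-\Psi$. Its tangential part $z_\perp=z-(z\cdot w_t)w_t$ satisfies
$$z_\perp\cdot(\bar w-w_t)=z\cdot(\bar w-w_t)+\tfrac12(z\cdot w_t)\lambda_t^2\ge b\sin\vartheta-\tfrac12\zeta\lambda_t^2\ge(1-o(1))\,b\lambda_t .$$

The next iterate is the normalization of $w_t+\eta'z_\perp$, where $\eta'=\eta_t/(1+\eta_tz\cdot w_t)=(1+o(1))\eta_t$. This vector has norm at least 1. Normalizing it is thus a projection onto the unit ball, which cannot increase the distance to $\bar w$. For large $d$ we obtain
$$\lambda_{t+1}^2\le\lambda_t^2-2(1-\varepsilon)\kappa\rho_t\lambda_t+(1+2\varepsilon)\kappa\rho_t^2 .$$
This also holds when $\lambda_t=0$, whether or not an update occurs.

The right side is convex in $\lambda_t$. It equals $\rho_{t+1}^2$ at $\lambda_t=\rho_t$, and is smaller than that at $\lambda_t=0$. ∎

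**Theorem 4.2.** For every unit vector $\bar w$, the procedure above satisfies $\|w_n-\bar w\|\le K^{-(1-6\varepsilon)n/d}$ with probability tending to 1.

*Proof.* With probability tending to 1, the mean of the first $m$ vectors is within $2\sqrt{d/m}$ of $a\bar w$, and then $\lambda_m\le\rho_m$. Lemma 4.1 and a union bound give $\lambda_n\le\rho_n$ with probability tending to 1. For large $d$,
$$\rho_n\le e^{-(n-m)(1-4\varepsilon)\kappa/2}\le K^{-(1-6\varepsilon)n/d}.\qquad∎$$

## 5. General Convex Loss Functions

We now drop the Gaussian assumptions, fix $d$, and return to the cost $B$. Let $L(X,w)$ be convex in $w\in\mathbb R^d$ and integrable in $X$. Assume that, as $v\to0$,
$$\big\|L(X,\bar w+v)-L(X,\bar w)-g(X)\cdot v\big\|_{L^2(\mathcal D)}=o(\|v\|),\tag{9}$$
$$\mathbb E[L(X,\bar w+v)-L(X,\bar w)]=\tfrac12v^\top Hv+o(\|v\|^2).\tag{10}$$
Here $H$ and $C=\mathbb E[gg^\top]$ are finite and positive definite. It follows that $\mathbb Eg=0$. Losses with kinks, such as the hinge loss, are allowed.

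Let $m_1\le\dots\le m_d$ be the eigenvalues of $A=H^{-1}C$. Fix an exchange rate $\mu>0$ between risk and cost, and set
$$s_j=\frac1{1+\mu m_j},\qquad V=\frac12\sum_j\log(1+\mu m_j),\qquad U=\frac\mu2\sum_jm_jN_j^2,$$
where the $N_j$ are independent standard normal variables. Then $\mathbb Ee^{-U}=e^{-V}$.

A lower bound must exclude learners that have $\bar w$ built in. As usual, we therefore let the data come from a nearby distribution $\mathcal D_{n,h}$, where $h\in\mathbb R^d$ is unknown to the learner. Its density relative to $\mathcal D$ is proportional to $1+\tanh(h\cdot g/\sqrt n)$. Let $\bar w_{n,h}$ be an optimal hypothesis for it, and $\mathcal E_{n,h}$ its excess risk. Cost and global difficulty now refer to $\mathcal D_{n,h}$. We measure risk by
$$R_T=\mathbb E\min\big(T,\ n\,\mathcal E_{n,h}(\hat w)\big),$$
and let $T\to\infty$ last.

### 5.1 A lower bound for all teachers and learners

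We reduce the bound to the classical theory of efficiency.

**Lemma 5.1.** For fixed $h$ and $T$, uniformly in $v\in\mathbb R^d$,
$$\min\big(T,\ n\,\mathcal E_{n,h}(\bar w+v/\sqrt n)\big)\to\min\big(T,\ \tfrac12(v+Ah)^\top H(v+Ah)\big).$$
Moreover, $\sqrt n(\bar w_{n,h}-\bar w)\to-Ah$.

*Proof.* We have $\sqrt n\tanh(h\cdot g/\sqrt n)\to h\cdot g$ in $L^2$. By (9) and (10),
$$n\,\mathbb E_{\mathcal D_{n,h}}[L(X,\bar w+v/\sqrt n)-L(X,\bar w)]\to\tfrac12v^\top Hv+h^\top Cv .$$
These functions of $v$ are convex, so the convergence is uniform on compact sets. The limit is strictly convex and coercive, so the minima and minimizers converge. Outside a large ball, convexity makes both sides of the first claim eventually equal to $T$. ∎

**Theorem 5.1.** For any sequence of teachers and learners,
$$\lim_{T\to\infty}\ \sup_{F}\ \liminf_{n\to\infty}\ \max_{h\in F}\ (B+\mu R_T)\ \ge\ V,$$
where $F$ ranges over the finite subsets of $\mathbb R^d$.

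*Proof.* The function $\sqrt{1+\tanh u}$ is Lipschitz, with derivative $1/2$ at zero. Our family is therefore differentiable in quadratic mean, with score $g$ and information $C$.

Apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). It states here that under independent sampling, for every $l\ge0$ with convex symmetric sublevel sets,
$$\sup_F\liminf_n\max_{h\in F}\ \mathbb E\,l\big(\sqrt n(\hat w-\bar w)+Ah\big)\ge\int l\ dN(0,H^{-1}CH^{-1}).$$
Take $l(v)=1-\exp(-\mu\min(T,\frac12v^\top Hv))$. The right side is then $1-e^{-V_T}$, where $V_T=-\log\mathbb Ee^{-\min(\mu T,U)}$.

By (1) and Lemma 5.1, $B+\mu R_T\ge-\log(1-\mathbb E\,l)-o(1)$ for each $h$. This gives the lower bound $V_T$, which tends to $V$. ∎

### 5.2 The optimal curriculum compares two losses

Call a sequential learner *efficient* if, under independent sampling from $\mathcal D$,
$$w_t-\bar w=-\frac1tH^{-1}\sum_{i\le t}g(X_i)+o_P(t^{-1/2}).$$
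Under (9) and (10), empirical risk minimization is efficient (Hjort and Pollard, 1993). So is averaged SGD, under the further conditions of Polyak and Juditsky (1992). We show that every efficient learner can be driven to the bound of Theorem 5.1.

With $\tau=t/n$, define a pace and a reference hypothesis by
$$\beta_t=\frac{\mu\tau}{1+\mu(1-\tau)m_1},$$
$$\tilde w_t=w_t-\big(1+\mu(1-\tau)m_1\big)\big(I+\mu(1-\tau)A\big)^{-1}(w_t-\bar w_{n,h}).$$
Give each example the score
$$D_t=\beta_t\,[L(X,w_t)-L(X,\tilde w_t)].$$
Let $\tilde D_t$ be $D_t$ clipped at $\pm k_n/\sqrt n$, and draw with density $q_t\propto1+\tilde D_t$. This can be done by rejection sampling, with $O(k_n\sqrt n)$ expected rejections in the whole run. As a safeguard, revert to independent sampling if the likelihood ratio $\Lambda_t=\prod_{i<t}q_i(X_{i+1})$ ever exceeds $2e^V$.

**Lemma 5.2.** Fix $h$ and an efficient learner, and let $k_n\to\infty$ sufficiently slowly. Under independent sampling from $\mathcal D_{n,h}$, and with the safeguard omitted,
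$$\log\Lambda_n=V-\mu n\,\mathcal E_{n,h}(w_n)+o_P(1),$$
and $\mu n\,\mathcal E_{n,h}(w_n)$ converges in law to $U$.

*Proof.* Let $g_i$ be $g(X_i)$ centered under $\mathcal D_{n,h}$. The density of $\mathcal D_{n,h}$ relative to $\mathcal D$ tends to 1 and is eventually at most 3. Hence the covariance of $g_i$ tends to $C$, and the $\|g_i\|^2$ are uniformly integrable. Put
$$Z_t=\frac1{\sqrt n}\sum_{i\le t}g_i,\qquad M_t=\big(H/\mu+(1-t/n)C\big)^{-1},\qquad\xi_t=-\frac{g_{t+1}^\top M_tZ_t}{\sqrt n}.$$
The variables $\|Z_t\|^2$ are uniformly integrable, and by independence so are the $n\xi_t^2$. Write $\mathbb E_t$ for expectation given the first $t$ examples.

*Step 1: linearizing the weights.* Let $t/n\to\tau>0$. The sampling laws are contiguous to $\mathcal D^n$, and $\sqrt n\,\mathbb E_{\mathcal D_{n,h}}g\to Ch$. Efficiency and Lemma 5.1 therefore give
$$\sqrt n(w_t-\bar w_{n,h})=-\tau^{-1}H^{-1}Z_t+o_P(1).\tag{11}$$
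It follows that $\sqrt n\beta_t(w_t-\tilde w_t)=-M_tZ_t+o_P(1)$. Both hypotheses are within $O_P(n^{-1/2})$ of $\bar w$ and independent of $X_{t+1}$. By (9), $\sqrt n(D_t-\xi_t)\to0$ in probability.

Dominated convergence in $\tau$ now shows that
$$a_n=\frac1n\sum_t\mathbb E\min\big(1,n(D_t-\xi_t)^2\big)\to0 .$$
Take any $k_n\to\infty$ with $k_n^2a_n\to0$ and $k_n=o(\sqrt n)$. The clipped versions of $D_t$ and $\xi_t$ differ by at most $4k_n^2a_n$ in total mean square. Uniform integrability removes the clipping from $\xi_t$, so $\sum_t\mathbb E(\tilde D_t-\xi_t)^2\to0$.

We have $q_t-1=(\tilde D_t-\mathbb E_t\tilde D_t)/(1+\mathbb E_t\tilde D_t)$. The denominator tends uniformly to 1, $\mathbb E_t\xi_t=0$, and $\sum_t\mathbb E\xi_t^2=O(1)$. Hence
$$\sum_t\mathbb E(q_t-1-\xi_t)^2\to0 .$$
Both $q_t-1$ and $\xi_t$ are martingale differences, and $\max_t|q_t-1|\to0$. Expanding the logarithm gives
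$$\log\Lambda_n=\sum_t\xi_t-\frac12\sum_t\mathbb E_t\xi_t^2+o_P(1).\tag{12}$$
We replaced $\xi_t^2$ by $\mathbb E_t\xi_t^2$ using the weak law for uniformly integrable martingale differences.

*Step 2: telescoping.* Let $U_t=\frac12Z_t^\top M_tZ_t$. Then
$$U_{t+1}-U_t=-\xi_t+\frac{g_{t+1}^\top M_tg_{t+1}}{2n}+\frac12Z_{t+1}^\top(M_{t+1}-M_t)Z_{t+1}.$$
Since $M_{t+1}-M_t=M_{t+1}CM_{t+1}/n+O(n^{-2})$, the last terms sum to $\frac12\sum_t\mathbb E_t\xi_t^2+o_P(1)$. By the same weak law, the sum of the middle terms converges in probability to
$$\frac12\int_0^1\sum_j\frac{\mu m_j}{1+\mu(1-\tau)m_j}\,d\tau=V .$$
Comparing with (12), we get $\log\Lambda_n=V-U_n+o_P(1)$.

Finally, $U_n=\frac\mu2Z_n^\top H^{-1}Z_n$ converges in law to $U$ by the central limit theorem. By (11) and Lemma 5.1, it equals $\mu n\,\mathcal E_{n,h}(w_n)+o_P(1)$. ∎

**Theorem 5.2.** For every $h$ and every efficient learner, with $k_n\to\infty$ sufficiently slowly, the curriculum above satisfies
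$$\lim_nB=\frac12\sum_j\phi(s_j),\qquad\lim_T\lim_nR_T=\frac12\sum_jm_js_j .$$
In particular $\lim_T\lim_n(B+\mu R_T)=V$, which matches Theorem 5.1.

*Proof.* Omit the safeguard at first. By Lemma 5.2, $\Lambda_n$ converges in law to $e^{V-U}$. These variables are nonnegative and all have mean 1, so the $\Lambda_n$ are uniformly integrable. The limit is at most $e^V$, hence $\mathbb E(\Lambda_n-e^V)_+\to0$. Doob's inequality gives $\Pr(\max_t\Lambda_t>2e^V)\to0$.

The likelihood ratio with the safeguard thus satisfies Lemma 5.2 as well, and it is eventually bounded by $4e^V$. By bounded convergence,
$$B\to\mathbb E[e^{V-U}(V-U)],\qquad R_T\to\mathbb E[e^{V-U}\min(T,U/\mu)].$$
Under the weight $e^{V-U}$, the variable $N_j$ is centered normal with variance $s_j$. Since $\mu m_js_j=1-s_j$, both formulas follow. ∎

**Corollary 5.1.** The reference $\tilde w_t$ is identically the optimal hypothesis if and only if $C$ is proportional to $H$. In that case the optimal curriculum is a two-score curriculum. With $s=s_1$, it multiplies the asymptotic risk by $s$ at cost $\frac d2\phi(s)$, using the score
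$$D_t=\frac1{m_1}\cdot\frac{(1-s)t}{n-(1-s)t}\,(\Upsilon-\Psi).$$

This follows directly from the definitions of $\tilde w_t$ and $\beta_t$. The condition holds for least squares with centered noise independent of $x$, whatever the shape of the noise and the covariance of $x$. It also holds for well-specified logistic regression.

**Corollary 5.2.** Fix $h$ and an efficient learner. Suppose that a sequence of teachers satisfies $\limsup_n(B+\mu R_T)\le V$ for every $T$. Then its total variation distance from the curriculum above tends to zero.

*Proof.* Apply (1) with $f=\mu\min(T,n\mathcal E_{n,h}(w_n))$. By Lemma 5.2, $\limsup_n\mathrm{KL}(Q\|P_f)\le V-V_T$. By Theorem 5.2, the same bound holds for our curriculum. Apply Pinsker's inequality to both, and let $T\to\infty$. ∎

## 6. Summary and Discussion

We asked whether global and local difficulty tell a teacher all that it needs to know about an example. To leading order they do, in Gaussian linear regression, in hinge loss classification of a Gaussian mixture, and in regular convex problems with $C\propto H$. An ordinary learner guided by the two scores matches any teacher and learner that use the same amount of selection. In regression, dropping either score raises the cost by an unbounded factor.

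The optimal weight has the signs that Weinshall and Amir found in a single step. Its pace differs from common practice, where the bias is strongest at the start of training. At bounded cost the optimal coefficient $\beta_t$ starts at zero and increases, because a late correction acts on more of the accumulated sampling error.

The results have limits. The teacher knows the optimal hypothesis, as the ideal score requires, and we have not determined the trade-off for a teacher that only estimates it. The results for growing cost assume isotropic Gaussian data and $n\gg d$, while those for general losses assume fixed dimension and bounded cost. When $C$ is not proportional to $H$, we do not know the best trade-off attainable with $\Psi$ and $\Upsilon$ themselves.
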